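\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sV}{\mathsf{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Testing the number of spikes in a high-dimensional Fisher matrix with arbitrarily many spikes and no spectral gap}
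\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of spikes in a two-sample problem can be tested by summing a function over all but the largest eigenvalues of the Fisher matrix. Wang and Jiang gave a central limit theorem (CLT) for this partial linear spectral statistic when the spikes are fixed in number, bounded, and far from the other eigenvalues. This paper removes all three conditions and still assumes only four moments. First, we prove a CLT in which the number of discarded eigenvalues may be proportional to the dimension, the spikes may be subcritical, critical or divergent at any rate, and the spectrum needs no gap, limit or regularity. The mean and variance are explicit for arbitrary population eigenvectors, and the result also holds when the hypothesized number of spikes is wrong. Second, we apply the CLT to obtain a test of a diverging rank that requires no knowledge of the spikes, together with its asymptotic size and power.
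\end{abstract}

\tableofcontents

\section{Introduction}

In the spiked model of Johnstone \cite{J01}, a group of large population eigenvalues carries the signal and the others describe the noise. The size of this group is the number of principal components or factors, and it must usually be inferred from the data. A classical way to test a proposed value is to discard that many of the largest sample eigenvalues and examine the rest.

For one sample, the basic high-dimensional tool is the CLT for linear spectral statistics of Bai and Silverstein \cite{BS04}. Najim and Yao \cite{NY16} treated general fourth moments and population eigenvectors through a Gaussian approximation whose parameters vary with the sample size. Liu, Hu, Bai and Song \cite{LHBS} allowed a fixed number of divergent spikes, and Yin \cite{Y22} allowed a growing number for certain statistics. Jiang \cite{J23} tested the number of spikes with a partial linear spectral statistic.

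For two populations with covariance matrices $\Sigma_1$ and $\Sigma_2$, the spikes are the large eigenvalues of $\Sigma_1\Sigma_2^{-1}$, and the relevant sample matrix is the Fisher matrix. The CLT for its linear spectral statistics is due to Zheng \cite{Z12} when $\Sigma_1=\Sigma_2$. Zheng, Bai and Yao \cite{ZBY} extended it to bounded $\Sigma_1\Sigma_2^{-1}$, assuming for non-Gaussian data that certain limits exist. Finitely many spiked eigenvalues were studied in \cite{WY17,JHH,JHBL}, and $o(p^{1/6})$ divergent ones in \cite{XZZ}, where $p$ is the dimension. Wang and Jiang \cite[Theorem 2.1]{WJ} obtained a CLT for the partial statistic by subtracting the limits of the spiked sample eigenvalues \cite{JHH} from the full statistic of \cite{ZBY}. This argument needs a fixed number of bounded, well separated spikes.

Without separation, the closest result known to us concerns Wigner matrices. Bao, Pan and Zhou \cite{BPZ} proved a CLT for partial sums of ordered eigenvalues that are cut strictly inside the semicircle. They assumed complex entries with subexponential tails and four moments matching the Gaussian ones.

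In this paper we prove the CLT for the partial statistic of a Fisher matrix with no structural assumption on the population. It improves the theorem of \cite{WJ} in four respects. Firstly, the number of spikes may grow at any rate, up to a fixed fraction less than one of the first sample size. Secondly, the spikes may have any sizes. No gap is needed, so the cut may fall at an edge, inside a bulk, or among outliers. Thirdly, the mean and variance are valid for all population eigenvectors, whereas formulas that involve only the population eigenvalues cannot be (Example \ref{ex1}). Finally, the theorem covers the alternative as well as the null, and it controls all cuts simultaneously.

As in \cite{BPZ}, we compare the partial sum with a linear statistic whose test function has a corner. The comparison there rests on eigenvalue rigidity. Here it rests on convexity and on a bound for the log-determinant that holds arbitrarily close to the real axis. To prove that bound, we start from a deterministic matrix and insert the observations of both samples one at a time in random order. This is a discrete version of the method of characteristics \cite{vSW,HL}. Related dynamical arguments for sample covariance matrices appear in \cite{MM,QF}.

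Section \ref{sec2} sets up the model and states the CLT. Section \ref{sec3} applies it to testing a diverging rank, and Section \ref{sec4} concludes. The appendices contain the proofs.

\section{Testing the number of spikes for a general Fisher matrix}\label{sec2}

\subsection{Model formulation}

Let $\Sigma_1$ be non-negative definite and $\Sigma_2$ positive definite, both deterministic and of order $p$. Let $X=(x_{ij})$ be $p\times n_1$ and $Y=(y_{ij})$ be $p\times n_2$. Put $n=n_1+n_2$ and
\[
S_1=n_1^{-1}\Sigma_1^{1/2}XX^*\Sigma_1^{1/2},\qquad S_2=n_2^{-1}\Sigma_2^{1/2}YY^*\Sigma_2^{1/2}.
\]
The first two assumptions are those of \cite{WJ}.

\begin{assumption}\label{a1}
The double arrays $\{x_{ij}\}$ and $\{y_{ij}\}$ are independent. Each consists of i.i.d.\ variables with mean $0$, variance $1$ and finite fourth moment. Either the arrays and $\Sigma_1,\Sigma_2$ are real, and we set $q=1$, or the arrays are complex with $\E x_{11}^2=\E y_{11}^2=0$, and we set $q=0$.
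\end{assumption}

\begin{assumption}\label{a2}
As $n\to\infty$, $c_{n1}=p/n_1\to c_1\in(0,\infty)$ and $c_{n2}=p/n_2\to c_2\in(0,1)$.
\end{assumption}

Write $\kappa_1=\E|x_{11}|^4-q-2$ and $\kappa_2=\E|y_{11}|^4-q-2$. The matrix $S_2$ is invertible with probability tending to one, and we denote the eigenvalues of the Fisher matrix $S_1S_2^{-1}$ by $l_1\ge\dots\ge l_p$. Let
\[
R=\Sigma_2^{-1/2}\Sigma_1^{1/2},\qquad T_1=R^*R,\qquad T_2=RR^*.
\]
Both $T_1$ and $T_2$ have the eigenvalues $\beta_1\ge\dots\ge\beta_p\ge0$ of $\Sigma_1\Sigma_2^{-1}$. Their empirical distribution is denoted by $H_n$.

\begin{assumption}\label{a3}
For a fixed $\tau\in(0,1)$, the following set of admissible cuts is non-empty:
\[
\cM_n=\{0\le m<p:\ m\le(1-\tau)n_1,\ \tau\le\beta_{m+1}\le\tau^{-1}\}.
\]
\end{assumption}

The condition on $\beta_{m+1}$ only fixes the scale of the largest retained eigenvalue. Nothing is required of $\beta_1,\dots,\beta_m$ or of the ratio $\beta_m/\beta_{m+1}$, and $H_n$ need not converge. The bound on $m$ is automatic for small $\tau$ when $c_1<1$. When $c_1\ge1$ it keeps the cut away from $n_1$, beyond which all sample eigenvalues vanish. In the setting of \cite{WJ}, every fixed $m$ is admissible for small $\tau$, unless $H_n$ tends to the point mass $\delta_0$.

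Let $F_n=F^{(c_{n1},c_{n2},H_n)}$ be the limiting spectral distribution of Fisher matrices with ratios $c_{n1},c_{n2}$ and population distribution $H_n$. It is the limit, as $N\to\infty$ with $n$ fixed, for Gaussian samples of sizes $Nn_1,Nn_2$ with covariance matrices $\Sigma_k\otimes I_N$. We call this the \emph{replicated model}. For $z\in\mathbb C\setminus[0,\infty)$ define
\begin{equation}\label{tabw}
t(z)=\int\frac{x}{x-z}\md F_n(x),\qquad a=1-c_{n1}t,\qquad b=1-c_{n2}+c_{n2}t,\qquad w=\frac{zb}{a}.
\end{equation}
Theorem 2.1 of \cite{ZBY}, in which $-w$ is called $m_0$, gives the existence of $F_n$ and, in this notation, the equation
\begin{equation}\label{fixed}
t(z)=\frac1p\sum_{j=1}^p\frac{\beta_j}{\beta_j-w(z)}.
\end{equation}

\subsection{Test on the number of spikes: the general case}

Let $M$ be the number of spikes. For the hypothesis
\[
\mathcal H_0:M=M_0\quad\text{versus}\quad\mathcal H_1:M\ne M_0,
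\]
the statistic of \cite{WJ} is $\sum_{j>m}f(l_j)$ with $m=M_0$. We take $f$ in the class $\mathcal A$ of real $C^2$ functions on $[0,\infty)$ that are analytic near $0$. We center at a quantile of $F_n$:
\[
\gamma_m=\inf\Big\{x:F_n(x)\ge1-\frac mp\Big\},\qquad d_m(f)=p\int_{[0,\gamma_m]}f\md F_n,\qquad \cT_m(f)=\sum_{j>m}f(l_j)-d_m(f).
\]

The mean and variance need some notation. A tilde denotes evaluation at a second point $\tilde z$. Set
\[
P_1=T_1(T_1-w)^{-1},\qquad P_2=-w(T_2-w)^{-1},
\]
\[
\sA(z,\tilde z)=\log\frac{w-\tilde w}{b\tilde b\,(z-\tilde z)},\qquad
\sB(z,\tilde z)=\sum_{k=1}^2\frac{\kappa_k}{n_k}\sum_{i=1}^p(P_k)_{ii}(\tilde P_k)_{ii},
\]
where the logarithm is principal and $\sA(z,z)$ is defined by continuity. Let
\[
\sM(z)=-\tfrac12\{q\sA(z,z)+\sB(z,z)\},\qquad \sV(z,\tilde z)=(1+q)\sA(z,\tilde z)+\sB(z,\tilde z).
\]
By Lemma \ref{det}, these functions are holomorphic off $[0,\infty)$ and grow at most logarithmically near $(0,\infty)$. For any such function $h$, write $h^\circ(x)=(2\pi\ii)^{-1}\oint_{|z|=x}h(z)\md z$ and
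\begin{equation}\label{I}
\cI_{f,\gamma}[h]=-\frac1{2\pi\ii}\oint_{|z|=r}\{f'(z)-f'(r)\}h(z)\md z-f'(\gamma)h^\circ(\gamma)+\int_r^\gamma f''(x)h^\circ(x)\md x.
\end{equation}
Here $r\in(0,\gamma]$ is any number such that $f$ is analytic on a neighborhood of $\{|z|\le r\}$. Differentiation in $r$ shows that the choice is immaterial. If $r=\gamma$ is allowed, \eqref{I} is simply $-(2\pi\ii)^{-1}\oint_{|z|=\gamma}f'h\md z$. Finally, put
\[
\mu_m(f)=\cI_{f,\gamma_m}[\sM],\qquad \nu_m(f)=(\cI_{f,\gamma_m}\otimes\cI_{f,\gamma_m})[\sV],
\]
where in the second expression the functional acts on each variable in turn. The main result, proved in Appendix \ref{appA}, is as follows.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1} to \ref{a3} hold, and let $f\in\mathcal A$.
\begin{itemize}
\item[(i)] For every sequence $m=m_n\in\cM_n$, the numbers $\mu_m(f)$ and $\nu_m(f)$ are bounded, and
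\[
\E\exp\{\ii u\cT_m(f)\}-\exp\{\ii u\mu_m(f)-u^2\nu_m(f)/2\}\to0,\qquad u\in\mathbb R.
\]
In particular, if $\liminf\nu_m(f)>0$, then
\[
\nu_m(f)^{-1/2}\Big\{\sum_{j>m}f(l_j)-d_m(f)-\mu_m(f)\Big\}\Rightarrow\mathcal N(0,1).
\]
The variance always satisfies
\begin{equation}\label{lower}
\nu_m(f)\ge\{c_1(\E|x_{11}|^4-1)+c_2(\E|y_{11}|^4-1)\}\Big(\int_0^{\gamma_m}xf'(x)\md F_n(x)\Big)^2-o(1).
\end{equation}
\item[(ii)] We have $\max_{m\in\cM_n}|\cT_m(f)|=O_P(1)$. For every sequence $\epsilon_n\to0$,
\[
\max\{|\cT_m(f)-\cT_{m'}(f)|:\ m,m'\in\cM_n,\ |m-m'|\le\epsilon_np\}\to0\quad\text{in probability}.
\]
\end{itemize}
\end{theorem}

The true number of spikes does not appear in the theorem, so part (i) gives the law of the statistic under both $\mathcal H_0$ and $\mathcal H_1$. By part (ii), $\cT_{\hat m}(f)$ has the same asymptotic law for any data-dependent admissible cut $\hat m=m+o_P(p)$.

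\begin{remark}
If $c_1<1$ and $\beta_p$ is bounded away from zero, then so are the support of $F_n$ and, with probability tending to one, $l_p$. Any $f\in C^2(0,\infty)$, such as $\log x$, is then covered after a modification near $0$.
\end{remark}

\begin{remark}
In the setting of \cite{WJ}, part (ii) with the cuts $0$ and $M$ gives $\sum_{j\le M}f(l_j)=d_0(f)-d_M(f)+o_P(1)$. Hence $d_M(f)$ agrees up to $o(1)$ with the centering used there, which subtracts the limits of $f(l_1),\dots,f(l_M)$ from $d_0(f)$.
\end{remark}

\begin{example}\label{ex1}
Take $f(x)=x$ and $m=0$. The $P_k$ are meromorphic off $[0,\gamma_0]$ and bounded by Lemma \ref{det}, so the contours can be moved to infinity, where $w\sim(1-c_{n2})z$. The contribution of $\sB$ to the variance is therefore
\[
\frac1{(1-c_{n2})^2}\sum_{k=1}^2\frac{\kappa_k}{n_k}\sum_{i=1}^p(T_k)_{ii}^2.
\]
Let $\Sigma_2=I$, and let $\Sigma_1$ be block diagonal, with all blocks equal to $\left(\begin{smallmatrix}3&0\\0&1\end{smallmatrix}\right)$ or all equal to $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. The two models have the same $H_n$, but their limiting variances differ by $(\kappa_1c_1+\kappa_2c_2)/(1-c_2)^2$. The variance formula in \cite{WJ} involves the covariance matrices only through the limit of $H_n$. For non-Gaussian data it therefore needs a further condition, such as diagonality. Theorem \ref{main} needs none.
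\end{example}

\subsection{The low-rank case of $\Sigma_1-\Sigma_2$}

Let $\mu_{f,1}$ and $\nu_{f,1}$ be the limits of $\mu_0(f)$ and $\nu_0(f)$ when $\Sigma_1=\Sigma_2$. For analytic $f$ they are the parameters of Zheng \cite{Z12}. They remain valid for any perturbation of sublinear rank.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{a1} to \ref{a3} hold and $\rank(\Sigma_1-\Sigma_2)=o(p)$. Let $f\in\mathcal A$ and $m\in\cM_n$ with $m=o(p)$. Then, whatever the sizes and directions of the spikes,
\[
\sum_{j>m}f(l_j)-d_m(f)\Rightarrow\mathcal N(\mu_{f,1},\nu_{f,1}).
\]
\end{corollary}

\begin{example}
For $f(x)=x$ the parameters are those listed in \cite[Example 1]{WJ}:
\[
\mu_{x,1}=\frac{qc_2}{(1-c_2)^2}+\frac{\kappa_2c_2}{1-c_2},\qquad
\nu_{x,1}=\frac{(1+q)(c_1+c_2-c_1c_2)}{(1-c_2)^4}+\frac{\kappa_1c_1+\kappa_2c_2}{(1-c_2)^2}.
\]
\end{example}

\section{Application to testing a diverging rank}\label{sec3}

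The centering $d_m(f)$, like that of \cite{WJ}, depends on the values of the spikes. For a one-sided hypothesis this dependence can be removed. Let $\Sigma_1=\Sigma_2+\Delta$ with $\Delta$ non-negative definite, and consider
\begin{equation}\label{H}
\mathcal H_0:\rank\Delta\le M_0\quad\text{versus}\quad\mathcal H_1:\rank\Delta>M_0.
\end{equation}
We calibrate the test at infinitely large spikes, a device used by Schott \cite{S84} for Gaussian tests of dimensionality. Put
\[
c_1^*=\frac{p-M_0}{n_1-M_0},\qquad c_2^*=\frac{p-M_0}{n_2},\qquad
d^*(f)=(p-M_0)\int f\Big(\frac{n_1-M_0}{n_1}\,x\Big)\md F^{(c_1^*,c_2^*,\delta_1)}(x).
\]
Let $\Phi$ be the standard normal distribution function, and let $\Phi(z_\alpha)=1-\alpha$.

\begin{theorem}\label{test}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and $M_0=o(p)$. Let $f\in\mathcal A$ be non-decreasing with $\nu_{f,1}>0$. Reject the null in \eqref{H} when
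\[
\sum_{j>M_0}f(l_j)>d^*(f)+\mu_{f,1}+z_\alpha\nu_{f,1}^{1/2}.
\]
Then the supremum of the rejection probability over all $(\Sigma_1,\Sigma_2)$ in the null tends to $\alpha$. Along any sequence with $\rank\Delta=o(p)$ and $\beta_{M_0+1}$ bounded, the rejection probability is
\begin{equation}\label{power}
\Phi\big(\nu_{f,1}^{-1/2}\{d_{M_0}(f)-d^*(f)\}-z_\alpha\big)+o(1).
\end{equation}
\end{theorem}

The critical value involves the populations only through $\kappa_1$ and $\kappa_2$. For $f(x)=x$,
\[
d^*(x)=\frac{(p-M_0)(n_1-M_0)\,n_2}{n_1(n_2-p+M_0)}.
\]
As the spikes tend to infinity, the additive centering of \cite[Example 1]{WJ}, evaluated at $c_{n1},c_{n2}$, tends to the first-order Taylor polynomial of this expression in $M_0$. The remainder is of exact order $M_0^2/p$. The additive centering therefore cannot be extended to $M_0$ of order $\sqrt p$ or more.

\section{Conclusion}\label{sec4}

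Partial linear spectral statistics of a Fisher matrix are asymptotically Gaussian under four moments, for spikes of any size and direction, in numbers up to the order of the dimension, and with no separation. The appropriate centering is an integral of $F_n$ up to a quantile. The results are asymptotic: we give no rate of convergence and report no simulations. Cuts with $m/n_1\to1$ are not covered. The test of Section \ref{sec3} can be conservative when the spikes are moderate, and estimating $d_m(f)$ in that case is a natural next problem.

\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\Re D=(D+D^*)/2$. For a fixed but arbitrarily small $r>0$, let
\[
\mathcal D=\{z\notin[0,\infty):r\le|z|\le1/r\}.
\]
For $z\in\mathcal D$ put
\[
\theta=|\arg z|\in(0,\pi],\qquad \ell=\log(200/\theta)\ge4,\qquad \sigma=\theta+|\Im t(z)|,\qquad \Omega=n\theta\sigma.
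\]
Positive constants $c,C$ may depend on $r,\tau,c_1,c_2,f$ and the laws of the entries. They do not depend on $n$, $z$ or the covariance matrices. All estimates are for large $n$.

We use two standard facts, which hold for $Y$ as well as $X$.
\begin{itemize}
\item[(F1)] Let $X_N$ consist of $N$ columns, with $p/N\to y\in(0,\infty)$. Then $\|X_NX_N^*/N\|\to(1+\sqrt y)^2$ almost surely \cite{YBK}. If $V$ is a deterministic $p\times k$ isometry and $k/N\to y'\in(0,1)$, then almost surely $\liminf\lambda_{\min}(V^*X_NX_N^*V/N)\ge(1-\sqrt{y'})^2$. This is \cite{BY93} for $k=p$. In general it is the exact separation theorem \cite[Theorem 1.2]{BS99} for the population matrix $VV^*$.
\item[(F2)] For a column $\bx$ of $X$ and deterministic matrices $B,\tilde B$ (see \cite{BS04}),
\[
\E(\bx^*B\bx-\tr B)(\bx^*\tilde B\bx-\tr\tilde B)=\tr B\tilde B+q\tr B\tilde B^{\mathsf T}+\kappa_1\sum_iB_{ii}\tilde B_{ii}.
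\]
In particular, $\E|\bx^*B\bx-\tr B|^2\le C\|B\|_F^2$.
\end{itemize}

\subsection{Preliminary estimates}

The following normalization makes the sizes of the spikes irrelevant:
\[
A_k=(\Sigma_1+\Sigma_2)^{-1/2}\Sigma_k^{1/2},\qquad C_k=A_kA_k^*,\qquad C_1+C_2=I.
\]
The matrix $C_1$ has eigenvalues $\beta_j/(1+\beta_j)$. For $0\le j\le n_1$ let $W_1(j)=n_1^{-1}X_jX_j^*+(1-j/n_1)I$, where $X_j$ consists of the first $j$ columns of $X$. Define $W_2(j)$ from $Y$ in the same way.

\begin{lemma}\label{event}
There are events $\mathcal E_n$ with $\PP(\mathcal E_n)\to1$ on which $S_2$ is invertible,
\begin{equation}\label{floor}
A_1W_1(j_1)A_1^*+A_2W_2(j_2)A_2^*\succeq cI\quad\text{for all }j_1,j_2,
\end{equation}
and $c\le l_{m+1}\le C$ for all $m\in\cM_n$. Moreover, $c\le\gamma_m\le C$ for all $m\in\cM_n$. These constants do not depend on $r$.
\end{lemma}

\begin{proof}
Let $k_0=p$ if $c_1<1$, and $k_0=\lceil(1-\tau)n_1\rceil+1$ otherwise. Let $V$ contain the leading $k_0$ right singular vectors of $R$. Fix $\omega<1$ larger than $c_2$ and $\lim k_0/n_1$. If $j<\omega n_k$, then $W_k(j)\succeq(1-\omega)I$. For larger $j$, apply (F1) to the first $\lfloor\omega n_k\rfloor$ columns. With probability tending to one we obtain, for all arguments,
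\[
V^*W_1V\succeq cI,\qquad W_2\succeq cI,\qquad W_1,W_2\preceq CI.
\]
Call this event $\mathcal E_n$.

For a vector $\by$, write $R^*\by=\by'+\by''$ with $\by'=VV^*R^*\by$. Since $k_0>m$ for $m\in\cM_n$, we have $\|\by''\|^2\le\|\by\|^2/\tau$. Thus
\[
c\|\by'\|^2\le\by'^*W_1\by'\le2\by^*RW_1R^*\by+C\|\by\|^2.
\]
It follows that $RW_1R^*+W_2\succeq c(RR^*+I)$, which is congruent to \eqref{floor}.

The $l_j$ are the min--max values of $\by^*RW_1(n_1)R^*\by/\by^*W_2(n_2)\by$. Restrict this ratio to the span of the leading $m+1$ left singular vectors of $R$, and then to the orthogonal complement of the leading $m$. This gives $c\beta_{m+1}\le l_{m+1}\le C\beta_{m+1}$. In the replicated model the same argument gives $l_{N(m+1)}\ge c\beta_{m+1}$ and $l_{Nm+1}\le C\beta_{m+1}$. Letting $N\to\infty$ gives the bounds on $\gamma_m$.
\end{proof}

Put $u_1=(-z)^{-1/2}$, $u_2=(-z)^{1/2}$, $v_1=u_1a$ and $v_2=u_2b$. Then $\Re u_k\asymp\theta$ on $\mathcal D$. In terms of the companion probability measure $\underline F_n=(1-c_{n1})\delta_0+c_{n1}F_n$,
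\[
v_1=\int\frac{\md\underline F_n(x)}{u_1x+u_2},\qquad v_2=(1-c_{n2})u_2+c_{n2}\int\frac{x\md F_n(x)}{u_1x+u_2}.
\]
Hence $\Re v_k>0$ and $w=-v_2/v_1\notin[0,\infty)$. Define
\[
Q=(v_1C_1+v_2C_2)^{-1},\qquad g_k=n_k^{-1}\tr C_kQ,\qquad \rho_k=\Re(1/v_k).
\]
Direct calculation and \eqref{fixed} give
\begin{equation}\label{system}
v_kA_k^*QA_k=P_k,\qquad v_1g_1=c_{n1}t,\qquad v_2g_2=c_{n2}(1-t),\qquad v_k^{-1}=u_k^{-1}+g_k.
\end{equation}
In particular $0\le\Re g_k<\rho_k$. We often use the identity
\begin{equation}\label{ward}
\Re G=G(\Re D)G^*=G^*(\Re D)G,\qquad G=D^{-1}.
\end{equation}
Let $\Pi(z)$ be the $p\times2$ matrix with rows $(\beta_j-w)^{-1}(\beta_j/\sqrt{n_1},\,-w/\sqrt{n_2})$, and let $K=\Pi^{\mathsf T}\tilde\Pi$.

\begin{lemma}\label{det}
For all $z\notin[0,\infty)$ we have $\|P_k\|_F^2\le n_k$ and $|t|\le c_{n1}^{-1/2}$. On $\mathcal D$,
\[
|a|\asymp|b|\asymp|v_k|\asymp1,\qquad \Re v_k\asymp\rho_k\asymp\sigma\le C,\qquad \|\Pi\|^2\le1-c\theta/\sigma.
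\]
Moreover, $\sA=-\tr\log(I-K)$, $|\sA|\le C\min(\ell,\tilde\ell)$ and $|\sB|\le C$. The distribution $F_n$ has a density bounded by $C$ on $[r,1/r]$.
\end{lemma}

\begin{proof}
The $(k,s)$ entry of $\Pi^*\Pi$ has modulus $|v_kv_s|\tr(C_kQC_sQ^*)/\sqrt{n_kn_s}$. Apply the Schur test with weights $\sqrt{n_s}|v_s|\rho_s$. Since $|v_s|^2\rho_s=\Re v_s$, \eqref{ward} gives
\begin{equation}\label{schur}
\|\Pi\|^2\le\max_k\frac{\Re g_k}{\rho_k}=1-\min_k\frac{\Re(1/u_k)}{\rho_k}<1.
\end{equation}
Thus $\|P_k\|_F^2\le n_k$, which bounds $\sB$. By Cauchy--Schwarz, $|t|\le c_{n1}^{-1/2}$ and $|1-b|\le\sqrt{c_{n2}}$. Stieltjes inversion then bounds the density.

Take $m\in\cM_n$ and split the sum in \eqref{fixed} at $m$. For $|w|>1/\tau$,
\[
|1-a|\le\sqrt{m/n_1}+c_{n1}/(\tau|w|-1).
\]
So $|a|\ge c$ when $|w|$ exceeds a large constant. Otherwise $|a|=|zb/w|\ge c$. Therefore $|v_k|\asymp1$ and $\Re v_k\asymp\rho_k\ge c\theta$. From the definitions,
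\[
\Re v_k=c_{nk}|u_k|\cos(\theta/2)\,|\Im t|+O(\theta).
\]
Hence $\Re v_k\asymp\sigma$, and \eqref{schur} gives the bound on $\Pi$.

Let $\Upsilon=\sum_j\beta_j/\{(\beta_j-w)(\beta_j-\tilde w)\}$. The diagonal entries of $I-K$ are $a-\tilde w\Upsilon/n_1$ and $b-w\Upsilon/n_2$. The product of the other two is $w\tilde w\Upsilon^2/(n_1n_2)$. Using $p(t-\tilde t)=(w-\tilde w)\Upsilon$, we get
\[
(w-\tilde w)\det(I-K)=wa\tilde b-\tilde w\tilde ab=b\tilde b(z-\tilde z).
\]
Since $\|K\|\le1-c\max(\theta,\tilde\theta)$, both eigenvalues of $I-K$ have real part at least $c\max(\theta,\tilde\theta)$. The claims on $\sA$ follow.
\end{proof}

\subsection{Inserting the observations one at a time}

Reveal the $n$ columns of $X$ and $Y$ successively. Each sample keeps its own order, and the two are interleaved uniformly at random, independently of the data. After $j$ steps, let $N_k$ be the number of unrevealed columns of sample $k$. The next column $\bx$ comes from sample $s$ with conditional probability $N_s/(n-j)$. Put $\xi=n_s^{-1/2}A_s\bx$ and
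\[
D_0=Q^{-1},\qquad D'=D_j-n_s^{-1}v_sC_s,\qquad D_{j+1}=D'+u_s\xi\xi^*.
\]
Then
\begin{equation}\label{ReD}
\Re D_j\succeq\sum_{k=1}^2\frac{N_k}{n_k}(\Re v_k)C_k,
\end{equation}
and $D_n=u_1(\Sigma_1+\Sigma_2)^{-1/2}(S_1-zS_2)(\Sigma_1+\Sigma_2)^{-1/2}$.

On the convex set of matrices with positive definite real part, let $\log\det$ be the sum of the principal logarithms of the eigenvalues. On $\mathcal E_n$ define
\[
L(z)=\log\det D_n-\Big\{\log\det D_0+\sum_{k=1}^2n_k\Big(\log u_k-\log v_k+\frac{v_k}{u_k}-1\Big)\Big\},
\]
and set $L=0$ off $\mathcal E_n$. By \eqref{system}, the expression in braces is stationary in $v_1,v_2$. Its derivative in $z$ is therefore $\sum_kn_kv_kg_ku_k'/u_k=p(1-2t)/(2z)$. The derivative of $\log\det D_n$ is $-p/(2z)-\sum_j(l_j-z)^{-1}$. Also, $L$ is real on the negative axis. Consequently, on $\mathcal E_n$,
\begin{equation}\label{Lrep}
L(z)=\int\log(x-z)\md\mathcal G(x)+\text{a real constant},\qquad \mathcal G=\sum_{j=1}^p\delta_{l_j}-pF_n.
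\end{equation}

\begin{lemma}\label{flow}
For $z\in\mathcal D$ and $\lambda\ge1$,
\[
\PP(|\Im L(z)|>\lambda\ell^2)\le C\lambda^{-2}+C\ell^4\Omega^{-2}.
\]
\end{lemma}

\begin{proof}
We may assume $\Omega\ge C_*\ell^2$ for a large constant $C_*$, since otherwise the bound is trivial. Put
\[
\eta_j=\theta+\sigma\frac{n-j}{n},\qquad h_j=\frac{n\eta_j}{\sigma}=h_n+n-j.
\]
Then $h_n\ge c\Omega$, $n\eta_j\ge c\Omega$ and $\sum_{j<n}h_j^{-1}\le\log(h_0/h_n)\le C\ell$.

Let $G_j=D_j^{-1}$, and let $e_j\in\mathbb C^2$ have coordinates
\[
e_{j,k}=(n_k^{-1}\tr C_kG_j-g_k)/\rho_k.
\]
Write $|e_j|$ for its maximum norm. For a small constant $c_*$, let $J$ be the first $j\le n$ at which one of the conditions
\begin{equation}\label{stop}
\Re D_j\succeq c_*\eta_jI,\qquad |e_j|\le1/\ell
\end{equation}
fails, with $J=\infty$ if there is none.

On $\mathcal E_n$, \eqref{floor} gives $\Re D_j\succeq c\theta I$. This implies the first condition when $n-j\le h_n$. For the other $j$, it follows from \eqref{ReD} if $N_k\ge(n-j)n_k/(2n)$ for both $k$. By Hoeffding's inequality for sampling without replacement, this fails with probability at most $2e^{-c(n-j)}$. Summing over $j$, the probability that $\mathcal E_n$ holds and the first condition ever fails is at most $Ce^{-ch_n}\le C\Omega^{-2}$.

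\medskip\noindent\emph{Step 1: one insertion.}
Work on $\{j<J\}$, and write $G,\eta,h$ for $G_j,\eta_j,h_j$. Let $\E_j$ be expectation given the first $j$ steps, and let $\E_j'$ condition on $s$ as well. Since $n\eta$ is large, $\Re D'\succeq c_*\eta I/2$. With $G'=D'^{-1}$,
\begin{equation}\label{update}
G'=G+\frac{v_s}{n_s}GC_sG',\qquad G_{j+1}=G'-\hat vG'\xi\xi^*G',\qquad \hat v=(u_s^{-1}+\xi^*G'\xi)^{-1}.
\end{equation}
By \eqref{stop}, $\Re\tr G\le Cn\sigma$. Hence \eqref{ward} and \eqref{update} give
\begin{equation}\label{norms}
\|G\|,\|G'\|\le\frac C\eta,\qquad \|G\|_F^2,\|G'\|_F^2\le\frac{Cn\sigma}\eta,\qquad \|G'-G\|_1\le\frac{C\sigma}\eta.
\end{equation}
Define
\[
\zeta_j=\xi^*G'\xi-n_s^{-1}\tr C_sG',\qquad \delta_j=n_s^{-1}\tr C_sG'-g_s=\rho_se_{j,s}+O(h^{-1}),
\]
and $\bar v_s=(v_s^{-1}+\delta_j)^{-1}$. Then $\hat v=(\bar v_s^{-1}+\zeta_j)^{-1}$. Since $|v_s\delta_j|\le2/\ell$, we have $|\bar v_s|\le(1+4/\ell)|v_s|$.

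Let $B=\xi^*G'C_kG'\xi$. By (F2) and \eqref{ward},
\begin{equation}\label{moments}
\E_j'|\zeta_j|^2\le\frac Ch,\qquad \E_j'|B-\E_j'B|^2\le\frac C{h\eta^2},\qquad
|\hat vB|\le\frac{\|G'\xi\|\,\|G'^*\xi\|}{\Re(u_s^{-1}+\xi^*G'\xi)}\le\frac C\eta.
\end{equation}
As in \cite{Sh11}, the last bound is what allows us to work with four moments. Indeed, the identities
\[
\hat vB=\bar v_sB-\bar v_s\zeta_j\hat vB=\bar v_sB-\bar v_s^2\zeta_jB+\bar v_s^2\zeta_j^2\hat vB
\]
show that $\hat vB$ has conditional variance $O(h^{-1}\eta^{-2})$ and conditional mean $\bar v_s\E_j'B+O(h^{-1}\eta^{-1})$.

Put $O_{ks}=\tr C_kGC_sG$. By \eqref{norms}, both $n_s^{-1}\tr C_kGC_sG'$ and $\E_j'B$ equal $O_{ks}/n_s+O(h^{-1}\eta^{-1})$. Also $v_s-\bar v_s=v_s\bar v_s\delta_j$. Take traces against $C_k$ in \eqref{update} and divide by $n_k\rho_k$. This gives
\[
\E_j'(e_{j+1,k}-e_{j,k})=\phi_{ks}e_{j,s}+O(\sigma^{-2}h^{-2}),\qquad
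\phi_{ks}=\frac{v_s\bar v_s\rho_sO_{ks}}{n_kn_s\rho_k}=O(h^{-1}),
\]
and the conditional variance of this increment is $O(\sigma^{-4}h^{-3})$.

Now average over $s$. We have $|O_{ks}|\le\frac12\tr C_k(GC_sG^*+G^*C_sG)$. By \eqref{ReD} and \eqref{ward},
\[
\sum_s\frac{N_s}{n-j}|\phi_{ks}|\le\frac{1+4/\ell}{n-j}\cdot\frac{\Re\tr C_kG}{n_k\rho_k}\le\frac{1+C/\ell}{n-j}.
\]
Use this bound when $n-j\ge h_n$, and $\phi_{ks}=O(h^{-1})$ otherwise. On $\{j<J\}$ we obtain
\begin{align}
|\E_j(e_{j+1}-e_j)|&\le\varphi_j|e_j|+C\sigma^{-2}h_j^{-2},\qquad \varphi_j=\frac{1+C/\ell}{h_j}+\frac{Ch_n}{h_j^2},\label{drift}\\
\E_j|e_{j+1}-\E_je_{j+1}|^2&\le C\sigma^{-4}h_j^{-3}+Ch_j^{-2}|e_j|^2.\label{noise}
\end{align}
The last term of \eqref{noise} accounts for the randomness of $s$.

\medskip\noindent\emph{Step 2: the stopping time.}
Let $\alpha_j=(\E|e_{j\wedge J}|^2)^{1/2}$ and $\Lambda=\max_{j\le n}\sigma^2h_j\alpha_j$, which is finite by Step 1. We have $e_0=0$. By \eqref{drift}, \eqref{noise} and the orthogonality of martingale differences,
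\[
\alpha_j\le\sum_{i<j}\varphi_i\alpha_i+\frac{C(1+\Lambda h_n^{-1/2})}{\sigma^2h_j}.
\]
Since $\sum_{i<n}h_n/h_i^2\le1$ and $\log(h_0/h_n)\le C\ell$,
\[
\prod_{i<i'<j}(1+\varphi_{i'})\le C(h_i/h_j)^{1+C/\ell}\le Ch_i/h_j,\qquad \sum_{i<n}\varphi_i\le C\ell.
\]
The discrete Gronwall inequality now gives $\Lambda\le C\ell(1+\Lambda h_n^{-1/2})$. As $h_n\ge cC_*\ell^2$, the last term is absorbed when $C_*$ is large. Thus
\begin{equation}\label{alpha}
\alpha_j\le\frac{C\ell}{\sigma^2h_j},\qquad \PP(\mathcal E_n,\ J\le n)\le C\Omega^{-2}+\ell^2\alpha_n^2\le C\ell^4\Omega^{-2}.
\end{equation}

\medskip\noindent\emph{Step 3: the determinant.}
Put $y_j=v_s(\delta_j+\zeta_j)$. On $\{j<J\}$,
\begin{align*}
\log\det D_{j+1}-\log\det D'&=\log u_s-\log v_s+\log(1+y_j),\\
\log\det D_j-\log\det D'&=v_s(g_s+\delta_j)-\chi_j,
\end{align*}
where
\[
\chi_j=\frac{v_s^2}{2n_s^2}\tr(C_sG')^2+O\Big(\frac1{n\eta_jh_j}\Big)=O(h_j^{-1}).
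\]
The branches are determined by continuity along the segments from $D'$. The logarithm of $1+y_j$ is principal, because $v_s$ and $1/\hat v$ have positive real parts. Summing, and using $v_sg_s=1-v_s/u_s$, we find on $\mathcal E_n\cap\{J=\infty\}$ that
\begin{equation}\label{expansion}
L(z)=\sum_{j<n}\big[v_s\zeta_j+\{\log(1+y_j)-y_j\}+\chi_j\big].
\end{equation}

We bound the imaginary part of this sum, stopped at $J$, in $L^2$. The martingale $\sum v_s\zeta_j$ has norm $O(\ell^{1/2})$, and $\sum|\chi_j|\le C\ell$. Moreover,
\[
|\Im\{\log(1+y_j)-y_j\}|\le C\min(|y_j|,|y_j|^2)\le C\min(|\zeta_j|,|\zeta_j|^2)+C|\delta_j|^2.
\]
By \eqref{moments}, the first two conditional moments of $\min(|\zeta_j|,|\zeta_j|^2)$ are $O(h_j^{-1})$. The sum of these terms therefore has norm $O(\ell)$. Finally, $|\delta_j|^2\le C(\sigma^2|e_j|+h_j^{-2})$, so $\sum|\delta_j|^2$ has norm $O(\ell^2)$ by \eqref{alpha}. Chebyshev's inequality and \eqref{alpha} complete the proof.
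\end{proof}

\subsection{A bound up to the real axis}

\begin{lemma}\label{local}
For all $z\in\mathcal D$, $\|L'(z)\|_{L^{3/2}}\le C\ell^3/\theta$.
\end{lemma}

\begin{proof}
It suffices to prove
\begin{equation}\label{tail}
\PP(|\Im L(z)|>C\lambda\ell^3)\le C\lambda^{-2},\qquad\lambda\ge1.
\end{equation}
Indeed, \eqref{tail} gives $\|\Im L\|_{L^{3/2}}\le C\ell^3$. Since $\Im L$ is harmonic, $|L'(z)|$ is at most $C/\theta$ times the average of $|\Im L|$ over a disc of radius $c\theta$ about $z$. Here and below we use that $r$ is arbitrary.

By symmetry let $z=xe^{\ii\theta}$ with $x>0$. If $\lambda\ell^2\ge n/4$, then \eqref{tail} follows from $|\Im L|\le\pi p$. If $\Omega(z)\ge\lambda\ell^2$, it follows from Lemma \ref{flow}. Otherwise, since $\Omega\ge n\theta^2$, there is $\vartheta\in(\theta,1/2)$ with $\Omega(xe^{\ii\vartheta})=\lambda\ell^2$. Throughout, $\ell$ keeps its value at $z$.

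For a finite positive measure $\varpi$ on $[0,\infty)$, put
\[
U_\varpi(x,\phi)=-\int\arg(y-xe^{\ii\phi})\md\varpi(y),\qquad
\Gamma_\varpi=x\partial_xU_\varpi=\int\frac{xy\sin\phi\ \md\varpi(y)}{(x-y)^2+4xy\sin^2(\phi/2)}.
\]
Both functions are harmonic in $(\log x,\phi)$. Also $\Gamma_\varpi\ge0$, and $\tan(\phi/2)\Gamma_\varpi$ increases with $\phi$. For $\phi\le2\vartheta$, Harnack's inequality therefore gives
\[
|\partial_\phi^2U_\varpi(x,\phi)|=|x\partial_x\Gamma_\varpi(x,\phi)|\le C\Gamma_\varpi(x,\phi)/\phi\le C\vartheta\Gamma_\varpi(x,\vartheta)/\phi^2.
\]
By Taylor's formula, $U_\varpi(x,\theta)$ differs by at most $C\ell\vartheta\Gamma_\varpi(x,\vartheta)$ from its linear extrapolation from $\phi=\vartheta$ and $\phi=2\vartheta$. Harnack's inequality also gives
\[
\vartheta\Gamma_\varpi(x,\vartheta)\asymp U_\varpi(xe^\vartheta,\vartheta)-U_\varpi(x,\vartheta).
\]

Apply these two estimates to $\varpi=\sum_j\delta_{l_j}$ and $\varpi=pF_n$. The difference of the two functions $U_\varpi$ is $-\Im L$. For the second measure, $\vartheta\Gamma_\varpi(x,\vartheta)=p\vartheta\,\Im t(xe^{\ii\vartheta})\le\lambda\ell^2$. Hence
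\[
|\Im L(z)|\le C\ell\big\{\lambda\ell^2+|\Im L(xe^{\ii\vartheta})|+|\Im L(xe^{2\ii\vartheta})|+|\Im L(xe^{\vartheta+\ii\vartheta})|\big\}.
\]
At these three points $\Omega\asymp\lambda\ell^2$, again by Harnack's inequality, and their arguments exceed $\theta$. Lemma \ref{flow} applied there proves \eqref{tail}.
\end{proof}

\subsection{The Gaussian limit}

It suffices to prove the theorem along a further subsequence of any given subsequence. By Helly's and Montel's theorems and Lemma \ref{det}, we may assume that $F_n\to F$ weakly on $[0,\infty]$ and that $t,w,K,\sB$ converge locally uniformly. Limits carry the subscript $\infty$. By the density bound, $F_n\to F$ uniformly on $[r,1/r]$.

\begin{lemma}\label{clt}
The finite-dimensional distributions of $L$ on $\mathbb C\setminus[0,\infty)$ converge to those of a Gaussian process $L_\infty$ with mean $\sM_\infty$ and bilinear covariance $\sV_\infty$.
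\end{lemma}

\begin{proof}
Fix a finite set of points that is closed under conjugation. Use the same interleaving for all of them, and let $J$ be the smallest of their stopping times. By \eqref{alpha}, $\PP(J\le n)\to0$. All estimates below are restricted to $\{j<J\}$ and are uniform in $j$. There $\|G_j\|$, $\|G'\|$, $|\hat v|$ and $\|G_{j+1}-G_j\|_1$ are bounded, and $\|G'-G_j\|=O(n^{-1})$. By \eqref{moments} and \eqref{alpha},
\[
\|\delta_j\|_{L^2}=O(n^{-1}),\qquad \|\hat v-v_s\|_{L^2}=O(n^{-1/2}).
\]
Since $N_s$ is hypergeometric, we also have
\begin{equation}\label{labels}
\E\Big|\frac{N_s}{(n-j)n_s}-\frac1n\Big|\le\frac C{n\sqrt{n-j}}.
\end{equation}

\emph{Diagonal entries.} Let $\by$ be deterministic with $\|\by\|\le1$. By \eqref{update} and (F2), the increments of $\by^*G_j\by$ are $O(n^{-1})$ in $L^2$, and their conditional means are $O(n^{-3/2})$ in $L^1$. So $\by^*(G_j-Q)\by=O(n^{-1/2})$ in $L^1$. By \eqref{system}, uniformly in $i$,
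\begin{equation}\label{diag}
v_s(A_s^*G'A_s)_{ii}=(P_s)_{ii}+o(1)\quad\text{in }L^1.
\end{equation}

\emph{Products of two resolvents.} Define the bounded $2\times2$ matrices
\[
(K_j)_{kk'}=\frac{v_k\tilde v_{k'}}{\sqrt{n_kn_{k'}}}\tr C_kG_jC_{k'}\tilde G_j,\qquad K_0=K.
\]
Put $\Xi=G_{j+1}-G_j$. If $B$ is bounded and determined by the first $j$ steps, then \eqref{update} and (F2) give $\tr B\Xi=o(1)$ in $L^1$. Up to such errors, the increment of the trace in $K_j$ is thus $\tr C_k\Xi C_{k'}\tilde\Xi$. This equals
\[
\hat v\,\tilde{\hat v}\,(\xi^*\tilde G'C_kG'\xi)(\xi^*G'C_{k'}\tilde G'\xi)+O(n^{-1}).
\]
The expression is bounded, and its factors concentrate by (F2). Therefore
\[
(K_{j+1}-K_j)_{kk'}=n_s^{-1}(K_j)_{ks}(K_j)_{sk'}+o(n^{-1})\quad\text{in }L^1.
\]
Replacing the main term by its average over $s$ leaves a martingale of size $O_P(n^{-1/2})$. By \eqref{labels}, $K_j=K+n^{-1}\sum_{i<j}K_i^2+o_P(1)$, uniformly in $j$. Since $\|K\|\le1-c$, Gronwall's inequality gives $K_j=K(I-jK/n)^{-1}+o_P(1)$ uniformly. Consequently,
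\begin{equation}\label{riccati}
\frac1n\sum_{j<n}\tr K_j=-\tr\log(I-K)+o_P(1)=\sA(z,\tilde z)+o_P(1).
\end{equation}

\emph{The martingale.} In the real case $A_s^*G'A_s$ is symmetric. Thus (F2) and \eqref{diag} give
\[
\E_j'(v_s\zeta_j\tilde v_s\tilde\zeta_j)=\frac1{n_s}\Big\{(1+q)(K_j)_{ss}+\frac{\kappa_s}{n_s}\sum_i(P_s)_{ii}(\tilde P_s)_{ii}\Big\}+o(n^{-1})\quad\text{in }L^1.
\]
By \eqref{labels} and \eqref{riccati}, the predictable covariation of $\sum v_s\zeta_j$ tends to $\sV_\infty(z,\tilde z)$.

The variables $n|\zeta_j|^2$ are uniformly integrable. Indeed, the off-diagonal part of $\sqrt n\zeta_j$ is bounded in $L^4$ by Burkholder's inequality. In the diagonal part, split each centered squared entry into a bounded centered variable and a centered variable of small variance. The first sum is bounded in $L^4$ and the second is small in $L^2$. The Lindeberg condition follows, so the martingale CLT applies to $\sum v_s\zeta_j$.

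Uniform integrability also gives $\max_j|\zeta_j|\to0$ and $\sum(v_s\zeta_j)^2\to\sV_\infty(z,z)$ in probability. Since $\sum|\zeta_j|^2=O_P(1)$ and $\sum|\delta_j|^2=o_P(1)$,
\[
\sum_j\{\log(1+y_j)-y_j\}\to-\tfrac12\sV_\infty(z,z)\quad\text{in probability}.
\]
By \eqref{labels} and \eqref{riccati}, $\sum_j\chi_j\to\frac12\sA_\infty(z,z)$ in probability. These two limits add up to $\sM_\infty(z)$, and \eqref{expansion} proves the lemma.
\end{proof}

\subsection{The integrated spectral process and its gaps}

Choose $r$ so small that $f$ is analytic near $\{|z|\le r\}$ and $\mathcal J=[r,1/r]$ contains the bounds of Lemma \ref{event}. Let $Z(x)=L^\circ(x)$ and $f_\gamma(x)=f(x\wedge\gamma)-f(\gamma)$. Insert \eqref{Lrep} in the contour integrals and collapse each circle onto the branch cut of the logarithm. After an integration by parts we get, on $\mathcal E_n$,
\begin{equation}\label{Zrep}
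Z(x)=\int(x-y)_+\md\mathcal G(y),\qquad \int f_\gamma\md\mathcal G=-\int_0^\gamma f'\md Z=\cI_{f,\gamma}[L].
\end{equation}

\begin{lemma}\label{process}
The processes $Z$ and $\gamma\mapsto\cI_{f,\gamma}[L]$ converge jointly in $C(\mathcal J)$ to the Gaussian processes $Z_\infty=L_\infty^\circ$ and $\cI_{f,\gamma}[L_\infty]$. Almost surely, $Z_\infty$ is constant on every interval in $\mathcal J$ to which $F$ gives no mass.
\end{lemma}

\begin{proof}
The functionals vanish on constants, so we may replace $L$ by $L-L(-1)$. Integrating the bound of Lemma \ref{local} along paths gives $\|L(z)-L(-1)\|_{L^{3/2}}\le C\ell^4$. By the mean value property, these holomorphic functions are tight for locally uniform convergence. The arcs on which $\theta\le\epsilon$ contribute $O\{\epsilon\log^4(1/\epsilon)\}$ in $L^{3/2}$ to the contour integrals. Lemma \ref{clt} thus gives convergence of the finite-dimensional distributions.

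For $x,x'\in\mathcal J$, Lemma \ref{local} also gives
\[
\|Z(x)-Z(x')\|_{L^{3/2}}\le C|x-x'|+C\int_0^\pi\min\Big(\ell^4,\frac{|x-x'|\ell^3}\theta\Big)\md\theta\le C|x-x'|^{5/6}.
\]
Since $\frac56\cdot\frac32>1$, Kolmogorov's criterion gives tightness of $Z$. Tightness of the second process follows from \eqref{I}.

Now suppose that $F$ gives no mass to an open interval $\mathcal O\subset\mathcal J$. Then $t_\infty$ extends holomorphically across $\mathcal O$. So does $w_\infty$, because $|a_\infty|\ge c$. Near compact subsets of $\mathcal O$ we have $\sigma_\infty=O(\theta)$. By Lemma \ref{det}, $\limsup_n\|\Pi(z)\|$ is bounded away from $1$ there.

The function $\Theta(z,\tilde z)=\lim p^{-1}\tr P_1\tilde P_1$ satisfies, by partial fractions,
\[
(w_\infty-\tilde w_\infty)\Theta=w_\infty t_\infty-\tilde w_\infty\tilde t_\infty.
\]
The function $w_\infty$ is not constant. Otherwise this identity would make $t_\infty$ constant, contradicting $w_\infty=zb_\infty/a_\infty\ne0$. Hence $w_\infty'(x)\ne0$ for all $x\in\mathcal O$ outside a discrete set, and for such $x$ the function $\Theta$ extends holomorphically near $(x,x)$. It follows that, for $k=1,2$,
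\[
\lim_np^{-1}\|P_k(z)-P_k(\bar z)\|_F^2=2\Theta(z,\bar z)-\Theta(z,z)-\Theta(\bar z,\bar z)\to0\quad\text{as }z\to x.
\]

The kernel $\sB$ is Lipschitz in the matrices $p^{-1/2}P_k$ for the Frobenius norm. The kernel $\sA$ is Lipschitz in $\Pi$ while $\|\Pi\|$ stays away from $1$. Thus $\sM_\infty$ and $\sV_\infty(\cdot,\tilde z)$ are locally bounded near $\mathcal O$, and their jumps across $\mathcal O$ vanish almost everywhere. By Cauchy's theorem, their integrals over $\{|z|=x\}$ do not depend on $x\in\mathcal O$. The increments of $Z_\infty$ within $\mathcal O$ therefore have mean and variance zero. There are countably many maximal such intervals and $Z_\infty$ is continuous, so the last claim follows.
\end{proof}

\subsection{Completion of the proof}

Let
\[
\omega_n(\epsilon)=\sup\{|Z(x)-Z(x')|:x,x'\in\mathcal J,\ |F_n(x)-F_n(x')|\le\epsilon\}.
\]
By Lemma \ref{process} and compactness, the corresponding quantity for $(Z_\infty,F)$ tends to zero almost surely as $\epsilon\downarrow0$. Since $Z\Rightarrow Z_\infty$ and $F_n\to F$ uniformly on $\mathcal J$,
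\begin{equation}\label{modulus}
\omega_n(\epsilon_n)\to0\ \text{in probability whenever }\epsilon_n\to0.
\end{equation}

Work on $\mathcal E_n$ and let $m\in\cM_n$. Then $\gamma_m,l_{m+1}\in\mathcal J$, and $F_n(\gamma_m)=1-m/p$ by continuity. Consider the convex functions
\[
\Psi(x)=\sum_j(x-l_j)_+-(p-m)x,\qquad \bar\Psi(x)=p\int(x-y)_+\md F_n(y)-(p-m)x.
\]
They are minimized at $l_{m+1}$ and $\gamma_m$ respectively, and $\Psi-\bar\Psi=Z$. Put
\[
\mathcal R_m=\Psi(\gamma_m)-\Psi(l_{m+1})=\sum_{j\le m}(\gamma_m-l_j)_++\sum_{j>m}(l_j-\gamma_m)_+.
\]
Then
\begin{equation}\label{convex}
\mathcal R_m+p\int_{\gamma_m}^{l_{m+1}}\{F_n(x)-F_n(\gamma_m)\}\md x=Z(\gamma_m)-Z(l_{m+1}).
\end{equation}
Both terms on the left are non-negative. By the density bound, the second is at least $cp\{F_n(l_{m+1})-F_n(\gamma_m)\}^2$. Since $\sup_{\mathcal J}|Z|=O_P(1)$,
\[
\max_{m\in\cM_n}|F_n(l_{m+1})-F_n(\gamma_m)|=O_P(p^{-1/2}).
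\]
Now \eqref{convex} and \eqref{modulus} with $\epsilon_n=p^{-1/4}$ give $\max_m\mathcal R_m=o_P(1)$.

We have $d_m(f)=p\int f_{\gamma_m}\md F_n+(p-m)f(\gamma_m)$. Comparing the two sums term by term and using \eqref{Zrep},
\begin{equation}\label{reduction}
\max_{m\in\cM_n}\big|\cT_m(f)-\cI_{f,\gamma_m}[L]\big|\le\sup_{[0,1/r]}|f'|\cdot\max_{m\in\cM_n}\mathcal R_m=o_P(1).
\end{equation}

For part (i), pass to a subsequence on which $\gamma_{m_n}\to\gamma$. By \eqref{reduction} and Lemma \ref{process}, $\cT_m(f)$ converges in law to the Gaussian variable $\cI_{f,\gamma}[L_\infty]$. By Lemma \ref{det} and dominated convergence, $\mu_m(f)$ and $\nu_m(f)$ are bounded and converge to its mean and variance.

For \eqref{lower}, add the two independent martingales with sums $n_1^{-1}\tr XX^*-p$ and $n_2^{-1}\tr YY^*-p$ to the martingale CLT in Lemma \ref{clt}. Their limiting variances are $s_k=c_k(1+q+\kappa_k)$. By (F2) and \eqref{system}, their limiting covariances with $L(z)$ are $s_1t_\infty(z)$ and $s_2\{1-t_\infty(z)\}$. The residue theorem gives $\cI_{f,\gamma}[t_\infty]=\int_0^\gamma xf'(x)\md F(x)$. Bessel's inequality then yields \eqref{lower}.

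For part (ii), the first assertion follows from \eqref{reduction} and Lemma \ref{process}. If $|m-m'|\le\epsilon_np$, then \eqref{Zrep} and integration by parts give
\[
|\cI_{f,\gamma_m}[L]-\cI_{f,\gamma_{m'}}[L]|=\Big|\int_{\gamma_{m'}}^{\gamma_m}f'\md Z\Big|\le C\omega_n(\epsilon_n).
\]
The second assertion follows from \eqref{modulus} and \eqref{reduction}. \qed

\section{Proofs of Corollary \ref{cor} and Theorem \ref{test}}

\begin{proof}[Proof of Corollary \ref{cor}]
All but $o(p)$ of the $\beta_j$ equal $1$. For fixed $z$, Lemma \ref{det} keeps $w=-v_2/v_1$ in a compact subset of $\mathbb C\setminus[0,\infty)$. Each $P_k$ therefore differs from a scalar matrix by a bounded matrix of rank $o(p)$, and every subsequential limit satisfies $t_\infty=1/(1-w_\infty)$. For $z<0$ we have $w_\infty<0<a_\infty$, so $t_\infty(z)$ solves
\begin{equation}\label{wachter}
-z=\frac{(1-t)(1-c_1t)}{t(1-c_2+c_2t)},\qquad 0<t<\min(1,1/c_1).
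\end{equation}
The right side is strictly decreasing on this interval, so the solution is unique. Hence $F$, $\sM_\infty$ and $\sV_\infty$ do not depend on the subsequence and are the same as for $\Sigma_1=\Sigma_2$.

Since $m=o(p)$, every limit point $\gamma$ of $\gamma_m$ has $F(\gamma)=1$. By Lemma \ref{process} and \eqref{I}, $\cI_{f,\gamma}[L_\infty]$ is the same for all such $\gamma$. Its law is thus the one obtained for $\Sigma_1=\Sigma_2$ and $m=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Formula \eqref{power} follows from Corollary \ref{cor}. It holds along every sequence in the null, where $\beta_{M_0+1}=1$, and hence uniformly over the null. It remains to show that, for each large $n$, the supremum of $d_{M_0}(f)$ over the null equals $d^*(f)$.

Take the replicated model with $\Sigma_2=I$ and $\Sigma_1$ diagonal. The eigenvalues of $S_1$ are non-decreasing in each $\beta_j$. By the rotational invariance of $S_2$, we may replace $S_1$ by the diagonal matrix of its eigenvalues without changing the law of the $l_j$. The $l_j$ are therefore stochastically non-decreasing in the population eigenvalues, a classical property \cite{AD64}. So the quantile function $F_n^{-1}$ is non-decreasing in each $\beta_j$, and so is
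\[
d_{M_0}(f)=p\int_0^{1-M_0/p}f\{F_n^{-1}(u)\}\md u.
\]

Now fix $n$ and let $\beta_1=\dots=\beta_{M_0}\to\infty$. For $z<0$, Lemma \ref{det} keeps $a$ and $-w$ in compact subsets of $(0,\infty)$. By \eqref{fixed}, every limit point has $t=M_0/p+(1-M_0/p)t^*$ with $t^*=1/(1-w)$. Hence
\[
a=(1-M_0/n_1)(1-c_1^*t^*),\qquad b=1-c_2^*+c_2^*t^*.
\]
So $t^*$ solves \eqref{wachter} with parameters $c_1^*,c_2^*$ at the point $z/(1-M_0/n_1)$. Thus $F_n$ converges on $[0,\infty]$ to the measure that has mass $M_0/p$ at infinity and whose remaining part is $(1-M_0/p)F^{(c_1^*,c_2^*,\delta_1)}$, dilated by the factor $1-M_0/n_1$. The quantiles below level $1-M_0/p$ stay bounded by Lemma \ref{event}. Therefore $d_{M_0}(f)\uparrow d^*(f)$.
\end{proof}

\end{document}
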